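# Variance Dominance and Admissibility of Time-Dependent Adjustment Sets in Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean outcome under a sequence of treatments can usually be estimated from many different time-dependent adjustment sets, and the choice can change the asymptotic variance by an arbitrary factor. Rotnitzky and Smucler gave a sufficient graphical condition for one set to be at least as good as another under every compatible distribution. They showed that a best set need not exist, and left open the description of the undominated sets. We settle both the comparison and the description for sets made of causes of the treatments or of the outcome, allowing any number of treatments and hidden variables. Dominance is equivalent to three d-separation conditions that can be checked in polynomial time. Two of them compare overlap and outcome prediction at each time. The third links different times and has no single-treatment counterpart. From this criterion we derive a necessary and sufficient graphical condition for a set to be undominated.

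## 1 Introduction

Learning the effect of a treatment plan from observational data requires adjustment for confounding. When treatments are given at several times, one chooses a growing sequence of covariate sets $Z_1\subseteq\dots\subseteq Z_T$ and uses $Z_k$ to model the $k$-th treatment and the outcome. A causal graph tells us which sequences are valid. All valid sequences target the same mean, but their nonparametric estimators have different variances.

For a single treatment the rule is simple: add predictors of the outcome and drop variables that only predict the treatment. For several treatments this rule fails. Rotnitzky and Smucler [1] exhibit a fully observed graph in which no sequence is best for all distributions. Among their open problems is a graphical description of the sequences that dominate the rest without dominating one another. Such a description requires knowing exactly when one sequence dominates another, and to our knowledge only sufficient conditions have been available. We give an exact condition and use it to describe the undominated sequences.

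Section 2 reviews earlier results, and Section 3 fixes the setting. Section 4 states the dominance criterion and illustrates it on a toy example. Section 5 treats the undominated sets, and Section 6 records what is left open. All proofs are in Section 7.

## 2 Related Work

Which sets are valid is well understood. Pearl and Robins [2] introduced the sequential back-door condition, and Jung, Park and Lee [3] gave a complete criterion for sequential adjustment. These results do not compare variances.

For time-independent sets, Henckel, Perković and Maathuis [4] obtained a comparison rule and an optimal set in linear models. Rotnitzky and Smucler [1] carried both over to nonparametric estimators. With hidden variables, the existence of an optimal set was studied in [5, 6] and recently characterized in [7], which also allows joint interventions. These characterizations concern a single set of covariates, so the time at which a covariate enters plays no role.

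The closest work is the time-dependent part of [1], which proves that certain additions and deletions of covariates reduce variance, but proves no converse. Adenyo et al. [8] give further sufficient conditions and study optimality after changing the definition so that the sets need not be nested. We keep the nested definition.

Our contribution is a condition that is both necessary and sufficient. The proof draws on three known ideas.

- Marginalizing an importance weight lowers its second moment. This is the data-processing inequality for the Rényi divergence of order two [9], stated for effective sample sizes by Maia Polo and Vicente [10].
- Our split of the times into two kinds resembles the dichotomy of Pearl and Paz [11] for confounding equivalence.
- One of our counterexamples adapts the parity construction used to show that d-separation is complete [12].

## 3 Time-Dependent Adjustment and Its Variance

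### 3.1 Sequential Weighting

Consider a directed acyclic graph with treatments $A_1,\dots,A_T$ in topological order, a childless outcome $Y$, and covariates, some of which may be hidden. Let $N_1\subseteq\dots\subseteq N_T$ be the covariates available at each time. We assume:

1. No vertex of $N_k$ is a descendant of any of $A_k,\dots,A_T$.
2. Every vertex of $N_T$ is an ancestor of $Y$ or of a treatment.

Covariates that are not such ancestors then play no role, and we delete them. An *adjustment set* is a sequence $Z=(Z_1\subseteq\dots\subseteq Z_T)$ with $Z_k\subseteq N_k$. We put $Z_0=\emptyset$. Set operations on sequences act at each time.

Fix a plan $(a_1,\dots,a_T)$. We work in its single-world intervention graph $G$ [13]. All edges out of treatments are deleted, and every variable stands for its value under the plan. The vertex $A_k$ becomes the indicator $R_k$ that the $k$-th treatment would naturally equal $a_k$. Thus the sinks of $G$ are exactly $R_1,\dots,R_T$ and $Y$.

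Write $E_k=\{R_1=\dots=R_k=1\}$. We observe $Z_k$ on $E_{k-1}$ and $Y$ on $E_T$, and we want to estimate $\mathbb E Y$. The model consists of all laws that are Markov with respect to $G$, have $\mathbb EY^2<\infty$, and have each $P(R_k=1\mid \mathrm{pa}(R_k))$ bounded away from zero. State spaces of covariates are unrestricted. Every such law arises from a causal model on the original graph, by letting the children of treatments ignore them.

We write $X\perp X'\mid C$ for d-separation in $G$, with members of $C$ discarded from $X$ and $X'$. We abbreviate $X\perp X'\mid C\cup R_{<k}$ by $X\perp_k X'\mid C$. The set $\mathrm{An}(X)$ consists of $X$ and its ancestors. Define
$$D_k(Z)=\{v\notin Z_k\cup R_{\le k}:\ v\not\perp_k R_k\mid Z_k\}.$$

**Definition 3.1.** An adjustment set $Z$ is *valid* if $Y\notin D_k(Z)$ for all $k$.

The propensities, weights and regressions of $Z$ are
$$\pi_k=P(R_k=1\mid Z_k,R_{<k}),\qquad W_k=\prod_{j\le k}\frac{R_j}{\pi_j},\qquad b_k=\mathbb E[Y\mid Z_k,R_{<k}],$$
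with $W_0=1$ and $b_{T+1}=Y$. Superscripts name the set when needed. Validity is equivalent to correctness of the adjustment formula $\mathbb E[W_TY]=\mathbb EY$ under every law (Section 7.1.7).

### 3.2 Variance and Dominance

Regular asymptotically linear nonparametric estimators based on a valid $Z$ have asymptotic variance [1]
$$\sigma_Z^2=\operatorname{Var}\Big(b_1+\sum_{k=1}^TW_k(b_{k+1}-b_k)\Big).$$
For valid sets $S$ and $H$, we say that $S$ *dominates* $H$, written $S\succeq H$, if $\sigma_S^2\le\sigma_H^2$ under every law in the model. The next lemma collects standard facts. Part (b) is essentially the supplementation lemma of [1].

**Lemma 3.2.** *(a) If $Z$ is valid, then*
$$\sigma_Z^2=\operatorname{Var}b_1+\sum_k\mathbb E\big[W_k^2(b_{k+1}-b_k)^2\big]\tag{1}$$
*and*
$$\sigma_Z^2=\operatorname{Var}Y+\sum_k\mathbb E\big[W_{k-1}^2(\pi_k^{-1}-1)(Y-b_k)^2\big].\tag{2}$$

*(b) If $Z\subseteq Z'$ and $Z'_k\cap D_k(Z)=\emptyset$, then $D_k(Z')=D_k(Z)$ and $\pi_k^{Z'}=\pi_k^Z$. If this holds for all $k$ and either set is valid, then both are valid and $Z'\succeq Z$.*

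Call $x\in Z_m\setminus Z_{m-1}$ *idle* if $x\perp_m\{R_m,Y\}\mid Z_m\setminus\{x\}$. Deleting an idle $x$ from $Z_m$ alone preserves nesting, validity, all propensities and all regressions. Repeating this step gives, in polynomial time, a set with the same variance and no idle vertex. We call such a set *reduced*.

## 4 The Dominance Criterion

Given valid sets $S$ and $H$, define
$$I=I(S,H)=\{k:\ H_k\cap D_k(S)\neq\emptyset\},\qquad S_k^\circ=S_k\cap\mathrm{An}(H_k\cup\{Y\}\cup R_{\le k}).$$
The times in $I$ are those at which $H$ can hold information about the treatment that $S$ lacks.

**Theorem 4.1.** *Let $S$ and $H$ be valid, with $S$ reduced. Then $S\succeq H$ if and only if the following three conditions hold.*

- **(C1)** *$S_k\cap D_k(H)=\emptyset$ for every $k$.*
- **(C2)** *$S_T\cap\big(D_k(S)\cup D_k(H)\big)=\emptyset$ for every $k\in I$.*
- **(C3)** *$Y\perp_k H_k\mid S_k^\circ$ for every $k$.*

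*If (C1) or (C2) fails, then $\sigma_S^2/\sigma_H^2$ is unbounded over the model. The assumption that $S$ is reduced is needed only for the necessity of (C2).*

After reduction, the test takes $O(T)$ reachability computations.

Condition (C1) says that $S$ predicts each treatment no better than $H$. Condition (C3) says that $S$ predicts the outcome at least as well. For $T=1$, (C2) follows from (C1) and $S^\circ=S$, so we recover the comparison rule of [1, 4] together with its converse.

Condition (C2) is specific to several times. Changing the weight at time $k$ can shift the weighted distribution of covariates that enter later, and this can move mass to regions where a later treatment is rare. The theorem says that dominance tolerates no such shift in any covariate that $S$ uses.

### 4.1 A Toy Example

Let a single covariate $v$ be a parent of both $R_1$ and $R_2$, and let $Y$ be independent noise with mean zero and variance one. Compare $S=(\emptyset,\{v\})$ with $H=(\{v\},\{v\})$. At time 1, $v$ predicts only the treatment, so the single-treatment rule favors $S$. Indeed (C1) and (C3) hold, but (C2) fails.

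With $p_k=P(R_k=1\mid v)$, the variances are
$$\sigma_S^2=\frac{\mathbb E[p_1/p_2]}{(\mathbb Ep_1)^2},\qquad \sigma_H^2=\mathbb E\frac1{p_1p_2}.$$
Take $v$ binary with $P(v=1)=0.1$, $p_1(0)=0.1$, $p_1(1)=1$ and $p_2(0)=1$. Either set can win.

| $p_2(1)$ | $\sigma_S^2$ | $\sigma_H^2$ |
|---|---|---|
| 1 | 5.3 | 9.1 |
| 0.01 | 279.5 | 19.0 |

The set $S_k^\circ$ in (C3) cannot be replaced by $S_k$. Take the edges $Y\leftarrow u\to c\leftarrow v\to z\to Y$ and $c\to R_2$. The theorem gives $(\{c,z\},\{c,v,z\})\succeq(\{v\},\{c,v\})$, although $\{c,z\}$ does not separate $v$ from $Y$.

## 5 The Use of the Criterion to Find Admissible Sets

A valid set $H$ is *admissible* if $S\succeq H$ implies $H\succeq S$. There are finitely many valid sets, so each is dominated by an admissible one. The admissible sets are therefore the class asked for in [1].

We show that only two kinds of improvement need to be considered. The first adds every covariate that leaves the weights unchanged. The resulting *saturation* of $H$ is
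$$H_k^+=N_k\setminus\bigcup_{j\ge k}D_j(H).$$
It is nested and contains $H$. By Lemma 3.2, $D_k(H^+)=D_k(H)$ and $H^+\succeq H$.

The second deletes a set of covariates at all times. Call $U\subseteq H_T^+$ *removable* if the sequence $S_k=H_k^+\setminus U$ satisfies:

- **(R1)** $Y\perp_kH_k^+\mid S_k$ for every $k$.
- **(R2)** The set $\{k:H_k^+\cap D_k(S)\ne\emptyset\}$ is nonempty, and for each $k$ in it, $D_k(S)\cup D_k(H)$ is disjoint from $S_T\cup\{Y\}$.

**Theorem 5.1 (Admissible sets).** *A valid set $H$ is admissible if and only if $Y\perp_kH_k^+\mid H_k$ for every $k$ and no subset of $H_T^+$ is removable.*

For example, take $R_2\leftarrow u\to v\to Y$ with $N_1=\{u\}$ and $N_2=\{u,v\}$. There are five valid sets. The admissible ones are $(\emptyset,\{v\})$ and $(\{u\},\{u,v\})$.

The search for a removable set is easy under an extra condition. It holds, for instance, when each covariate that affects the outcome only through treatments first becomes available at the first treatment it affects.

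**Theorem 5.2 (Polynomial test).** *If $N_k\subseteq\mathrm{An}(\{Y\}\cup R_{\le k})$ for every $k$, admissibility can be decided in polynomial time.*

## 6 Conclusion

We have obtained two characterizations. The first reduces uniform comparison of time-dependent adjustment sets to three separation conditions. The second identifies the admissible sets from the graph alone.

Three extensions remain open. First, our sufficiency proof does not use assumption 2 of Section 3.1, but necessity can fail without it. With edges $w\to v\to R_1\leftarrow u\to c\leftarrow w$, we have $\{w\}\succeq\{v\}\succeq\{v,c\}$, and the outer pair violates (C1). We have no complete criterion for sets containing covariates such as $c$, which cause neither a treatment nor the outcome. Second, we treat the mean under one plan, and have not proved sufficiency for contrasts between plans. Third, we do not know the complexity of finding a removable set outside the setting of Theorem 5.2.

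## 7 Appendix

### 7.1 Proofs and Derivations

We use three standard equivalent descriptions of d-connection given $C$ [14, 15].

- There is an *open path*: its colliders lie in $\mathrm{An}(C)$ and its other vertices lie outside $C$.
- There is an *open walk*: its colliders lie in $C$ and its other vertices lie outside $C$.
- There is a path avoiding $C$ in the moral graph of the ancestors of $C$ and the endpoints.

We also use that d-separation satisfies composition, weak union, contraction and intersection.

#### 7.1.1 Proof of Lemma 3.2

(a) Validity gives $\mathbb E[b_{k+1}\mid Z_k,R_{\le k}]=b_k$. The terms defining $\sigma_Z^2$ are therefore uncorrelated, which proves (1).

The variable $Y-b_{k+1}$ is orthogonal to $W_k^2(b_{k+1}-b_k)$. So the $k$-th summand of (1) equals $\mathbb E[W_k^2\{(Y-b_k)^2-(Y-b_{k+1})^2\}]$. Summation by parts gives
$$\sigma_Z^2=\operatorname{Var}Y+\sum_k\mathbb E[(W_k^2-W_{k-1}^2)(Y-b_k)^2].\tag{3}$$
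Since $\mathbb E[R_k\mid Y,Z_k,R_{<k}]=\pi_k$, this is (2).

(b) The hypothesis says $R_k\perp_kZ'_k\mid Z_k$, so the propensities agree. For $v\notin Z'_k$, the statements $R_k\perp_kv\mid Z_k$ and $R_k\perp_kv\mid Z'_k$ are both equivalent to $R_k\perp_k\{v\}\cup Z'_k\mid Z_k$. Hence the sets $D_k$ agree. The two instances of (2) have the same nonnegative multipliers, and $b_k^{Z'}$ minimizes the $k$-th term among functions of $(Z'_k,R_{<k})$. ∎

#### 7.1.2 A Propagation Lemma

**Lemma 7.1.** *Let $k\in I$, $j>k$ and $Z\in\{S,H\}$. Suppose that $R_j\in D_k(Z)$ and that $S_j$ is disjoint from $D_k(S)\cup D_k(Z)$. Then $j\in I$. If $Z=S$, every covariate of $D_k(S)$ belongs to $D_j(S)$.*

*Proof.* Take a walk from $R_j$ to $R_k$ that is open given $Z_k\cup R_{<k}$. Its interior non-colliders are covariates in $D_k(Z)$, so they avoid $S_j$.

Suppose some collider lies outside $S_j\cup R_{<j}$, which can happen only for $Z=H$. The first such collider belongs to $H_k\cap D_j(S)$, so $j\in I$.

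Otherwise, let $v$ be any covariate of $D_k(S)$. Append a walk from $R_k$ to $v$ that is open given $S_k\cup R_{<k}$. The sink $R_k$ becomes a collider, and the whole walk is open given $S_j\cup R_{<j}$. Thus $v\in D_j(S)$. Choosing $v\in H_k\cap D_k(S)$ gives $j\in I$. ∎

#### 7.1.3 Proof of Theorem 4.1: Sufficiency

Assume (C1)–(C3). We construct second moments lying between those of the weights of $S$ and $H$, and change the regressions at that intermediate point.

**Step 1: separations.** Let $J$ be the complement of $I$, and put
$$X=S_T\cup\{Y\}\cup\{R_j:j\in J\},\qquad \mathcal A_k=\mathrm{An}(H_k\cup\{Y\}\cup R_{\le k}),$$
$$C_k=S_k\cup\{R_j:j\in J,\ j<k\},\qquad C_k^\circ=C_k\cap\mathcal A_k.$$
Validity, (C2) and Lemma 7.1 give
$$R_i\perp_iX\mid S_i\quad\text{and}\quad R_i\perp_iX\mid H_i\qquad(i\in I).\tag{4}$$
Weak union, followed by contraction over $i$, gives
$$\{R_i:i\in I,\ i\le k\}\perp X\mid C_k.\tag{5}$$

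Let $k\in J$. By (5), validity and the definition of $J$,
$$R_k\perp H_k\cup R_{<k}\cup\{Y\}\mid C_k.\tag{6}$$
By (C1), also $R_k\perp C_k\mid H_k\cup R_{<k}$. The intersection property shows that $\pi_k^S=\pi_k^H=:\pi_k$ is a function of $C_k\cap(H_k\cup R_{<k})$, and hence of $C_k^\circ$.

For $Z\in\{S,H\}$ we may therefore write $W_k^Z=V_kM_k^Z$, where
$$V_k=\prod_{j\in J,\,j\le k}\frac{R_j}{\pi_j},\qquad M_k^Z=\prod_{i\in I,\,i\le k}\frac{R_i}{\pi_i^Z}.$$
The factor $V_k$ is a function of $X$. Let $F_k$ be the event that $R_i=1$ for all $i\in I$ with $i\le k$. By (4) and the chain rule, $M_k^S=1_{F_k}/P(F_k\mid X)$, so
$$\mathbb E[(M_k^S)^2\mid X]=1/P(F_k\mid X).\tag{7}$$

**Step 2: intermediate second moments.** Let $B_k=\mathrm{An}(X)\setminus\mathcal A_k$ and $Q_k=X\cup B_k\cup\mathrm{pa}(B_k)$. The sets $Q_k$ decrease with $k$.

Every vertex of $Q_k\setminus X$ has a directed path to $X$ whose later vertices avoid $\mathcal A_k$. Appending this path to an open walk would contradict (4). Hence $R_i\perp_iQ_k\mid H_i$ for $i\in I$ with $i\le k$. Integrating out these indicators, from the last to the first, gives
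$$\mathbb E[M_k^H\mid Q_k]=1,\qquad \mathbb E[(M_k^H)^2\mid Q_k]\ge\mathbb E[(M_{k-1}^H)^2\mid Q_k].$$
As $M_k^H$ vanishes off $F_k$, the Cauchy–Schwarz inequality also gives $\mathbb E[(M_k^H)^2\mid Q_k]\ge1/P(F_k\mid Q_k)$.

Define $\rho_0=1$ and
$$\rho_k=\max\big\{\mathbb E[\rho_{k-1}\mid Q_k],\ 1/P(F_k\mid Q_k)\big\}.$$
These variables are bounded. Induction, using $Q_k\subseteq Q_{k-1}$, shows that $\rho_k\le\mathbb E[(M_k^H)^2\mid Q_k]$. Together with Jensen's inequality and (7), this yields
$$\mathbb E[(M_k^S)^2\mid X]\le\mathbb E[\rho_k\mid X]\le\mathbb E[(M_k^H)^2\mid X].\tag{8}$$

**Step 3: the variables on which $\rho_k$ depends.** Delete $C_k$ from the moral graph of $\mathrm{An}(X\cup R_{\le k})$. Let $\Lambda_k$ be the union of the components containing some $R_i$ with $i\in I$, $i\le k$. By (5), $\Lambda_k$ is disjoint from $X$. Since $C_{k+1}\subseteq X$, it follows that $\Lambda_k\subseteq\Lambda_{k+1}$.

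By construction, $C_k$ separates $\Lambda_k$ from the rest of $\mathrm{An}(X\cup R_{\le k})$. Restricting to the ancestral set $\mathcal A_k$, we see that $C_k^\circ$ separates $\Lambda_k\cap\mathcal A_k$ from the rest of $\mathrm{An}(X\cup R_{\le k})\cap\mathcal A_k$.

Let $\mathcal L_k$ be the σ-field generated by $C_k^\circ$ and $\Lambda_k\cap\mathcal A_k$. These σ-fields increase, and $R_{<k}$, $F_k$ and $V_{k-1}$ are $\mathcal L_k$-measurable. Put $b_k^\circ=\mathbb E[Y\mid S_k^\circ,R_{<k}]$ and $b^\circ_{T+1}=Y$. The two separations give
$$b_k^S=\mathbb E[Y\mid C_k]=\mathbb E[Y\mid\mathcal L_k,S_k],\qquad b_k^\circ=\mathbb E[Y\mid C_k^\circ]=\mathbb E[Y\mid\mathcal L_k].\tag{9}$$
In particular, both regressions are functions of $X$.

We claim that $\mathbb E[f\mid Q_k]$ is $\mathcal L_k$-measurable whenever $f$ is bounded and $\mathcal L_k$-measurable. The set $B_k=Q_k\setminus\mathcal A_k$ has all its parents in $Q_k$ and no descendant in $\mathcal A_k$. Hence $\mathbb E[f\mid Q_k]=\mathbb E[f\mid Q_k\cap\mathcal A_k]$. By the second separation, the right side depends only on $C_k^\circ$ and $Q_k\cap\Lambda_k\cap\mathcal A_k$. This proves the claim.

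By induction, $\mathbb E[\rho_{k-1}\mid Q_k]$ and $\rho_k$ are $\mathcal L_k$-measurable.

**Step 4: comparison.** For $b\in\{b^\circ,b^S\}$, let
$$\Phi(b)=\operatorname{Var}b_1+\sum_k\mathbb E[V_k^2\rho_k(b_{k+1}-b_k)^2].$$
By (C1) and Lemma 3.2, the set $H\cup S^\circ$ has the weights of $H$ and dominates it. By (C3), its regressions are $b^\circ$. Equations (1) and (8) now give
$$\sigma_H^2\ge\sigma_{H\cup S^\circ}^2\ge\Phi(b^\circ),\qquad\Phi(b^S)\ge\sigma_S^2.$$

It remains to show that $\Phi(b^\circ)\ge\Phi(b^S)$. For either choice of $b$, (9) makes $Y-b_{k+1}$ orthogonal to $V_k^2\rho_k(b_{k+1}-b_k)$. As in (3),
$$\Phi(b)=\operatorname{Var}Y+\sum_k\mathbb E\big[(V_k^2\rho_k-V_{k-1}^2\rho_{k-1})(Y-b_k)^2\big].$$
In the $k$-th term we may replace $\rho_{k-1}$ by $\mathbb E[\rho_{k-1}\mid Q_k]$, because it multiplies a function of $X$.

If $k\in I$, then $V_k=V_{k-1}$. If $k\in J$, then $\Lambda_k\perp X\mid C_k$ and (6) give $\mathbb E[R_k\mid Y,C_k,\Lambda_k]=\pi_k$, so we may replace $V_k^2$ by $V_{k-1}^2/\pi_k$.

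In both cases the multiplier of $(Y-b_k)^2$ is now nonnegative, $\mathcal L_k$-measurable, and the same for both choices of $b$. By (9), the term is no larger for $b_k^S$ than for $b_k^\circ$. ∎

#### 7.1.4 Proof of Theorem 4.1: Necessity

**A family of laws.** Take one or more paths ending at $R_k$, and cut them at their colliders. Number the resulting segments $0,\dots,n$, one path after another, moving toward $R_k$ on each path. Each segment has a unique source, which is a covariate.

For small $\alpha>0$, define recursively
$$L_0=1,\qquad\alpha_i=\alpha L_i^{12},\qquad L_{i+1}=L_i\alpha_i,\qquad\Pi=L_{n+1}.$$
The law is built as follows.

- The source of segment $i$ draws an independent bit $\xi_i$ with $P(\xi_i=1)=\alpha_i$. This bit is copied along the segment. Colliders read the adjacent bits but do not store them.
- The collider between segments $i-1$ and $i$ computes *alarm $i$*, equal to $\xi_i(1-\xi_{i-1})$. To *send* an alarm to a vertex means to copy it along a directed path to that vertex.
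- An alarm $i$ sent to $R_j$ multiplies the probability of $R_j=1$ by $\sqrt{\alpha_i}$ when it is on. This probability has no other factors unless we specify them, and we do so only for $j\ge k$.
- A covariate with several tasks stores a vector. Unused covariates are constant.

All bits equal 1 with probability $\Pi$. Below, $c$ and $C$ are positive constants that do not depend on $\alpha$.

For an adjustment set $Z$ and a possible value $h$ of $Z_k$, put $q(h)=\mathbb E[W_{k-1}1\{Z_k=h\}]$. On $\{Z_k=h\}\cap E_k$ we have $W_k=q(h)/P(Z_k=h,E_k)$. Call $h$ *quiet* if all the bits and alarms it contains are 0. Otherwise, its *level* is the largest index of a bit or alarm that it shows as 1.

**Lemma 7.2.** *(a) $q(\mathrm{quiet})\to1$ as $\alpha\to0$. If $h$ has level $m$, then $q(h)\le C\alpha_m/L_m^2$.*

*(b) Let $\Omega_l$ be the event that the last bit of every path is 1, some bit is 0, and every alarm that is on is sent to one of $R_1,\dots,R_l$. Then $P(\Omega_l\cap E_l)\le n\alpha^5\Pi$.*

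*Proof.* (a) If all bits are 0, then $Z_k$ is quiet and $W_{k-1}\ge1$. This proves the first claim, since the values $q(h)$ sum to one.

Let $h_j$ be the restriction of $h$ to $Z_j$. Then
$$q(h)=\prod_{j\le k}P(Z_j=h_j\mid Z_{j-1}=h_{j-1},E_{j-1}).$$
Take the first $j$ at which $h_j$ has level $m$. Its factor is at most $\alpha_m/P(Z_{j-1}=h_{j-1},E_{j-1})$. In a configuration of bits producing $h$, set all bits of index at least $m$ to 0. The result still produces $h_{j-1}$. It occurs together with $E_{j-1}$ with probability at least $cL_m^{3/2}\ge cL_m^2$.

(b) On $\Omega_l$ some alarm is on. If $m\ge1$ is the largest index of such an alarm, all bits of index at least $m$ equal 1. This case contributes at most $(\Pi/L_m)\sqrt{\alpha_m}=\Pi\sqrt\alpha\,L_m^5\le\alpha^5\Pi$. ∎

**Lemma 7.3.** *Let $X\subseteq S_T$ meet $D_k(H)$. Suppose $X\cap D_j(S)=\emptyset$ for $j=k$, and also for every $j>k$ such that $R_j$ and a vertex of $H_k$ have a common ancestor outside $\mathrm{An}(X)$. Then $\sigma_S^2/\sigma_H^2$ is unbounded.*

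*Proof.* Use one path from a vertex $x\in X$ to $R_k$ that is open given $H_k\cup R_{<k}$. Route its alarms as follows.

- A collider in $\mathrm{An}(R_{<k})$ sends its alarm to a member of $R_{<k}$.
- Any other collider lies in $\mathrm{An}(H_k)$ and sends its alarm to $H_k$. It also sends it to $X$ if it can, and otherwise to a sink.

Give $R_k$ the additional factor $\alpha\Pi$ when $\xi_n=0$. Let $Y$ be 0 if an alarm sent to it is on, and an independent uniform sign otherwise. Then $b_1=\dots=b_T=0$, so $\sigma^2=\mathbb E[W_T^2Y^2]$ for both sets.

The set $H_k$ stores only alarms. It determines the success probability of every $R_j$ with $j>k$. Therefore
$$\sigma_H^2\le\sum_h\frac{q^H(h)^2}{P(H_k=h,E_T)}.$$
For quiet $h$, the all-ones configuration shows that the denominator is at least $\Pi$. For $h$ of level $m$, take a configuration producing $h$ and set all bits above $m$ to 1. It still produces $h$, so the denominator is at least $\Pi\sqrt{\alpha_mL_m}$. By Lemma 7.2(a), this term is at most $C\alpha_m^{3/2}L_m^{-9/2}/\Pi$. Hence $\sigma_H^2\le C/\Pi$.

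Let $F$ be the event that $\xi_0=0$, all alarms sent to $X$ are off, and $Y\ne0$. It is determined by $(X,Y)$. By the hypothesis and validity, each $R_j$ with $j\ge k$ is constant or is independent of $(X,Y)$ given $(S_j,R_{<j})$. Hence
$$\mathbb E[W_T^S1_F]=\mathbb E[W_{k-1}^S1_F]\ge P(\text{all bits are }0)\ge\tfrac12.$$
On $F$, either $\xi_n=0$ or $\Omega_T$ occurs. Thus $P(F\cap E_T)\le C\alpha\Pi$. The Cauchy–Schwarz inequality gives $\sigma_S^2\ge c/(\alpha\Pi)$. ∎

**Necessity of (C1).** Apply Lemma 7.3 with $X=S_k$. Its hypothesis holds because $S_k\subseteq S_j$ for $j\ge k$. From now on we assume (C1).

**Necessity of (C2) for $D_k(S)$.** Suppose $S_m$ meets $D_k(S)$ for some $k\in I$ and $m>k$. Choose such a pair with $m-k$ minimal. Write $D=D_k(S)$ and take $x\in S_m\cap D$. By minimality, $S_{m-1}\cap D=\emptyset$.

We first show that $R_j\in D$ for some $j\ge m$. If $R_j\in D$ with $k<j<m$, Lemma 7.1 gives $j\in I$ and $x\in D_j(S)$, contradicting minimality. Also $Y\notin D$ by validity. So if the claim fails, $D$ contains no sink.

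Assume this, and put $K=S_k\cup R_{\le k}$. A directed path from any $v\in D$ to a sink must meet $K$. Extend an open walk to $v$ by going down to the first vertex of $K$ and back, or start from that vertex if it is $R_k$. This gives an open walk from $R_k$ that enters $v$ from a child. Hence every neighbor of $v$ outside $K$ lies in $D$. Likewise, if $v\to w\leftarrow v'$ with $w\in K$ and $v'\notin K$, then $v'\in D$.

A walk from $x$ that is open given $(S_m\setminus\{x\})\cup R_{<m}$ meets $K$ only at colliders. All its vertices outside $K$ therefore lie in $D$, so it cannot reach $R_m$ or $Y$. Thus $x$ is idle, contrary to $S$ being reduced. This proves the claim.

Fix $j\ge m$ with $R_j\in D$, and fix $v\in H_k\cap D$. Let $Y$ be an independent uniform sign, so that $\sigma^2=\mathbb EW_T^2$. By (C1), replacing $H$ by $H\cup S$ does not change its weights. We may thus assume $S\subseteq H$.

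Use three paths to $R_k$, open given $S_k\cup R_{<k}$, starting at $R_j$, $x$ and $v$ in this order. Send each alarm to $S_k$ or to $R_{<k}$. Put $\zeta=\alpha^{1/4}\Pi$, and specify two indicators:

- $R_k=1$ with probability 1 if the last bits of all three paths are 1, and with probability $\zeta$ otherwise.
- $R_j=1$ with probability $p$, where $p=\sqrt\alpha$ if $\xi_0=1$ and $p=1$ otherwise.

*Lower bound for $S$.* The set $S_k$ stores only alarms. Within $\{S_k\text{ quiet}\}\cap E_k$, the all-ones configuration has probability $\Pi$. By Lemma 7.2(b), the other configurations have total probability at most $\zeta+n\alpha^5\Pi=o(\Pi)$.

Let $F$ be the event that $S_k$ is quiet and the first bit of the path from $x$ is 1. It is determined by $S_j$. Therefore
$$\mathbb E[W_T^S1_F]=\mathbb E[W_k^S1_F]=q^S(\mathrm{quiet})\,P(F\mid S_k\text{ quiet},E_k)\to1.$$
On the other hand, $P(F\cap E_T)\le\sqrt\alpha\,\Pi+n\alpha^5\Pi+\alpha\zeta$. By the Cauchy–Schwarz inequality, $\sigma_S^2\ge c/(\sqrt\alpha\,\Pi)$.

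*Upper bound for $H$.* By Jensen's inequality,
$$\sigma_H^2=\mathbb E\frac{(W_k^H)^2}{\pi_j^H}\le\sum_h\frac{q^H(h)^2}{P(H_k=h,E_k)}\,\mathbb E[p^{-1}\mid H_k=h,E_k].$$
For quiet $h$, the denominator is at least $\zeta/2$. Moreover, $S_k$ is then quiet and the bit stored at $v$ is 0. Lemma 7.2(b) gives
$$P(\xi_0=1,H_k=h,E_k)\le\alpha\zeta+n\alpha^5\Pi\le C\alpha\zeta.$$
The quiet term is thus at most $C/\zeta$.

For $h$ of level $l$, take a configuration producing $h$ and set all bits above $l$ to 0. It still produces $h$, so the denominator is at least $c\zeta\alpha_l^{3/2}L_l^2$. By Lemma 7.2(a) and $p\ge\sqrt\alpha$, the term is at most
$$C(\alpha_l/\alpha)^{1/2}L_l^{-6}/\zeta=C/\zeta.$$
Consequently $\sigma_S^2/\sigma_H^2\ge c\,\alpha^{-1/4}\to\infty$.

**Necessity of (C2) for $D_k(H)$.** We may now assume $S_T\cap D_j(S)=\emptyset$ for every $j\in I$. Suppose $S_T$ meets $D_k(H)$ for some $k\in I$.

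Let $j>k$, and suppose that $R_j$ and a vertex of $H_k$ have a common ancestor outside $\mathrm{An}(S_T)$. They are then joined by a collider-free walk avoiding $S_T$, so $j\in I$. Lemma 7.3 therefore applies with $X=S_T$.

**Necessity of (C3).** By (C1), every directed path from $S_k$ to $R_k$ meets $H_k$. Hence $S_k^\circ=S_k\cap\mathcal A$, where $\mathcal A=\mathrm{An}(H_k\cup\{Y\}\cup R_{<k})$.

Suppose (C3) fails at $k$. Take a path from $Y$ to $H_k$ that is open given $S_k^\circ\cup R_{<k}$, and stop it at its first non-collider in $H_k$. The path lies in $\mathcal A$, so its non-colliders avoid $S_k$.

Give its segments independent uniform signs $\xi_0,\dots,\xi_n$, starting from $Y$. Let the colliders compute $\delta_i=\xi_{i-1}\xi_i$. Send $\delta_i$ to $H_k$ if possible, otherwise to $Y$ if possible, and otherwise to a member of $R_{<k}$. Complete the law as follows.

- $Y$ equals $\xi_0$ times the product of the $\delta_i$ sent to it.
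- For $j<k$, $R_j=1$ with probability 1 if all the $\delta_i$ sent to it equal 1, and with probability $1/2$ otherwise.
- $R_k$ is an independent fair coin, and later indicators equal 1.

The variables $\delta_1,\dots,\delta_n,\xi_n$ are independent. A $\delta_i$ sent to $R_j$ is not stored in $H_k$. By (C1), it is not stored in $S_j$ either. So $S$ and $H$ have the same constant propensities.

The set $S_k$ stores only variables $\delta_i$, and $Y$ is independent of their joint vector. Hence $b_j^S=0$ for $j\le k$.

In contrast, $Y$ equals $\xi_n$ times the product of the $\delta_i$ not sent to $Y$. The set $H_k$ stores exactly $\xi_n$ and the $\delta_i$ sent to it. The product of the $\delta_i$ sent to $R_{<k}$ has positive mean given $E_{k-1}$. So $b_k^H\ne0$ on $E_{k-1}$.

Every term of (2) is therefore no larger for $H$ than for $S$, and the $k$-th term is strictly smaller. Thus $\sigma_H^2<\sigma_S^2$. ∎

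#### 7.1.5 Proof of Theorem 5.1

Suppose $H$ is admissible. Since $H^+\succeq H$, we have $H\succeq H^+$. Condition (C3) for this pair is $Y\perp_kH_k^+\mid H_k$.

Suppose also that $U$ is removable, and put $S=H^+\setminus U$. This set is valid: use (R2) at the times where $H_k^+$ meets $D_k(S)$, and Lemma 3.2(b) at the other times. For the pair $(S,H^+)$, condition (C1) is trivial, (C2) follows from (R2), and (C3) is (R1). So $S\succeq H^+\succeq H$.

Admissibility now gives $H\succeq S$, and hence $H^+\succeq S$. Condition (C1) for this last pair says $H_k^+\cap D_k(S)=\emptyset$ for all $k$, contradicting (R2).

Conversely, suppose $Y\perp_kH_k^+\mid H_k$ for all $k$. Then $H$ and $H^+$ have the same weights and regressions. If $H$ is not admissible, some reduced $S'$ dominates $H^+$ and is not dominated by it.

By (C1) and nesting, $S'\subseteq H^+$. Condition (C3) then reads $Y\perp_kH_k^+\mid S'_k$. The set $I=I(S',H^+)$ is nonempty, since otherwise $S'$ and $H^+$ would have the same weights and regressions. Put
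$$U=H_T^+\cap\bigcup_{k\in I}\big(D_k(S')\cup D_k(H)\big),\qquad S=H^+\setminus U.$$
By (C2), $S'\subseteq S$, so weak union gives (R1). Also $S_k\cap D_k(S')=\emptyset$ for every $k$: for $k\in I$ by the choice of $U$, and for $k\notin I$ because $S_k\subseteq H_k^+$. Lemma 3.2(b) gives $D_k(S)=D_k(S')$ for all $k$, and (R2) follows. Thus $U$ is removable. ∎

#### 7.1.6 Proof of Theorem 5.2

We first show that if $Z$ is valid and $Z\subseteq Z'$, then $D_k(Z')\subseteq D_k(Z)$. Follow a walk from $R_k$ that is open given $Z'_k\cup R_{<k}$. At its first collider in $Z'_k\setminus Z_k$, descend a directed path toward $\{Y\}\cup R_{\le k}$. By validity of $Z$, this path meets $Z_k\cup R_{\le k}$. Return from the first such vertex, or restart there if it is $R_k$. Repeating this produces a walk that is open given $Z_k\cup R_{<k}$.

For each $v\in H_T^+$, run the following procedure, starting with $U=\{v\}$.

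1. Put $S=H^+\setminus U$.
2. For every $k$ at which $H_k^+$ meets $D_k(S)$, add $H_T^+\cap(D_k(S)\cup D_k(H))$ to $U$.
3. Repeat until $U$ stops growing, and then test (R1) and (R2).

Suppose some $U^*$ is removable, and put $S^*=H^+\setminus U^*$, which is valid as shown in Section 7.1.5. Choose $k$ and a walk from $R_k$ to $H_k^+\cap U^*$ that is open given $S_k^*\cup R_{<k}$. Let $v$ be its first vertex in $H_k^+\cap U^*$.

For every $U$ with $v\in U\subseteq U^*$, this initial walk shows that $v\in H_k^+\cap D_k(S)$. Moreover, $D_j(S)\subseteq D_j(S^*)$ for all $j$. By (R2) for $U^*$, the procedure started at $v$ never leaves $U^*$, and its output satisfies (R2). The output satisfies (R1) by weak union.

So the procedure finds a removable set whenever one exists, and Theorem 5.1 completes the test. ∎

#### 7.1.7 Validity and the Adjustment Formula

If $Z$ is valid, integrating out $R_T,\dots,R_1$ gives $\mathbb E[W_TY]=\mathbb EY$.

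If $Y\in D_k(Z)$, apply the construction of Section 7.1.4 to an open path from $Y$ to $R_k$. Put $Y=\xi_0$, send each alarm to $Z_k$ or $R_{<k}$, and give $R_k$ the factor $\alpha\Pi$ when $\xi_n=0$. Then $\mathbb EY=\alpha$, whereas Lemma 7.2 gives
$$\mathbb E[W_TY]\ge q(\mathrm{quiet})\,P(\text{all bits are }1\mid Z_k\text{ quiet},E_k)\to1.$$
So the adjustment formula fails for small $\alpha$. ∎
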